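# The Best Threshold for Phase-Based Success Rules on the High-Dimensional Sphere, and the Onset of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the 1/5-rule, the (1+1) Evolution Strategy counts its successes for $\Theta(n)$ steps and then multiplies its step size by one of two constants. Jägersküpper proved that $t=\mathrm{poly}(n)$ halvings of the distance to the optimum of a spherical function on $\mathbb R^n$ then take $\Theta(tn)$ steps, and that other thresholds give the same order. We ask which threshold is best, and how much is lost by observing nothing but success counts.

Let $n,t\to\infty$, let the initial step size have the right order, and assume that the step size can shrink faster than the distance. Then nothing is lost: an explicit threshold $p^*$ attains the best leading constant among all adaptations with the same phases and factors, including those that know the optimum. Below $p^*$, the leading constant is a devil's staircase. Above a second threshold $p^\dagger\ge p^*$, and under an explicit condition on the parameters, the limit dynamics are uniformly expanding. There, for $t/\ln n\to\infty$ and all but countably many thresholds, the leading constant is given by an invariant density and is strictly worse. For doubling or halving every $n$ steps, the condition holds and $0.30<p^*\le p^\dagger<0.36$.

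**Keywords:** Evolution Strategies, Mutation Adaptation, Expected Runtime, Rotation Number, Invariant Density

## 1 Introduction

A success rule enlarges the mutations of an evolution strategy when many of them are accepted, and shrinks them otherwise. Its threshold is traditionally derived from a single step. On the sphere in high dimension, the best step size succeeds with probability about $0.27$ [20, 4]. Keeping the step size in the best proportion to the distance from the optimum is indeed optimal if it may be set freely in every step [13].

The rule in Jägersküpper's runtime analysis [10, 11] cannot do this. It keeps the step size fixed for $n$ steps, after which it must double or halve it. The normalized step size therefore keeps jumping, however large $n$ is. Jägersküpper observes that replacing $1/5$ by $1/8$ or $1/3$ preserves the order of the runtime. This leaves open which threshold is best, and whether a better informed decision could beat all thresholds.

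Later work treats rules that update in every step. It establishes linear convergence [3], hitting times of the optimal order [1], and rates on strongly convex functions [19], but does not identify an optimal rule. Closest to our question is a discrete result of Doerr, Doerr, and Lengler [7]. They show that a success rule with update factors tending to $1$ matches the best fitness-dependent mutation rates on LeadingOnes. In our setting the factors are constants, so the optimal step size cannot be tracked.

### The Scenario

As in [10], the function $f:\mathbb R^n\to\mathbb R$ satisfies $|\mathbf x|<|\mathbf y|\Rightarrow f(\mathbf x)<f(\mathbf y)$. In a *step*, the (1+1) Evolution Strategy ((1+1) ES) draws a standard normal vector $\mathbf Z$. It replaces its search point $\mathbf c$ by $\mathbf c+s\mathbf Z$ if this does not increase $f$, and the step is then *successful*. The scaling factor $s$ is constant during *phases* of $k$ steps.

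Fix constants $a,b>1$ and $\beta>0$, and assume throughout that
$$k/n\to\beta\qquad\text{and}\qquad \ln b\ge 0.21\,\beta .$$
The inequality allows $s$ to shrink faster than $|\mathbf c|$. The *classical parameters*, used in [10], are $a=b=2$ and $k=n$.

**Definition 1.** An *adaptation* replaces $s$ by $as$ or by $s/b$ after each phase. Its decision may depend on the whole past, on random bits, and on the location of the optimum. For $0<p<1/2$, the *$p$-rule* is the adaptation that chooses $s/b$ exactly when fewer than $pk$ steps of the phase were successful.

The runtime $T$ is the number of steps until $|\mathbf c|$ has dropped to $2^{-t}$ times its initial value. As in [10], initially $|\mathbf c|/s=\Theta(n)$. A rule has *runtime constant* $C$ if $T/(tn)\to C$ in probability and in mean.

### Results

Section 2 reduces a phase to a deterministic map and defines $p^*$. Section 3 proves the following.

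- For $p\le p^*$, the $p$-rule has a runtime constant $C(p)$ as $n,t\to\infty$ at any relative speed. No adaptation beats $C(p^*)$ (Theorem 1).
- On $(0,p^*]$, the function $C$ is continuous, non-increasing, and unbounded. It is nevertheless locally constant outside a set of Hausdorff dimension zero (Theorem 2).
- For *moderate* parameters (Definition 3) and $p>p^\dagger$, the map is uniformly expanding. For all but countably many such $p$, and $t/\ln n\to\infty$, the runtime constant is determined by the map's invariant density and exceeds $C(p^*)$ (Theorem 3).
- The classical parameters are moderate, with $0.30<p^*\le p^\dagger<0.36$ (Theorem 4).

We do not determine the runtime constant for $p^*<p\le p^\dagger$.

Several ideas come from one-dimensional dynamics. The contrast between discontinuous maps with a gap and with an overlap goes back to Keener [14]. Staircases with small exceptional sets are known for maps with a flat interval [21] and for contracted rotations [16, 12]. We prove the version we need, because our branches need not contract and our parameter moves the discontinuity. Comparison with a monotone upper map is standard [2], as is the identification of small-noise limits by their entropy [5].

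### Notions and Notations

Put $A=\ln a$, $B=\ln b$, and $\Lambda=A+B$. Let $\varphi$ be the standard normal density, $Q$ its upper tail, and
$$L(x)=\int_x^\infty Q=\varphi(x)-xQ(x).$$
The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $n$, $t$, or the number of phases.

A *lift* is a non-decreasing map $H:\mathbb R\to\mathbb R$ with $H(y+\Lambda)=H(y)+\Lambda$. It induces a map of the circle $\mathbb R/\Lambda\mathbb Z$. We use the following facts about continuous lifts [2, Ch. 3]. There is a rotation number $\operatorname{rot}H$ with
$$|H^m(y)-y-m\operatorname{rot}H|\le\Lambda\qquad\text{for all }y\text{ and }m. \tag{1}$$
It is monotone in $H$ and continuous in the supremum norm. Periodic points on the circle exist if and only if $\operatorname{rot}H/\Lambda$ is rational, and then every orbit converges to a periodic one.

We also use Denjoy's theorem [8, Ch. VI]. A circle homeomorphism without periodic points is conjugate to a rotation if it has finitely many $C^2$ pieces and its derivative is bounded away from zero.

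## 2 One-Phase Behavior

We describe the state by
$$x=\frac{ns}{2|\mathbf c|},\qquad u=\ln x .$$
The *gain* of a step or phase is the decrease of $\ln|\mathbf c|$. Within a phase, $u$ grows by the gain. The classical progress rate is
$$v(u)=2e^uL(e^u).$$
Its maximum is approximately $0.2025$ and is attained at $e^u\approx0.612$ [20, 4].

Let $u(\tau)$ solve $u'=v(u)$ with $u(0)=u$, and define
$$F(u)=u(\beta),\qquad g(u)=F(u)-u,\qquad \bar Q(u)=\frac1\beta\int_0^\beta Q(e^{u(\tau)})\,d\tau .$$
The map $F$ is a smooth bi-Lipschitz bijection of $\mathbb R$, with
$$F'(u)=\exp\int_0^\beta v'(u(\tau))\,d\tau=\frac{v(F(u))}{v(u)} .$$
We have $0<g\le\max g<B$, and $g$ vanishes at $\pm\infty$. The function $\bar Q$ is a decreasing diffeomorphism onto $(0,1/2)$.

**Lemma 1.** *There is a point $u^\circ$, to the left of the maximizer of $v$, such that $g'>0$ below $u^\circ$ and $g'<0$ above it. The equation*
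$$g(w^*)=g(w^*+\Lambda)$$
*has a unique solution, and $u^\circ-\Lambda<w^*<u^\circ$. The difference $g(u+\Lambda)-g(u)$ has the sign of $w^*-u$. For $u\in[w^*,w^*+\Lambda]$ and $j\in\mathbb Z$, we have $g(u+j\Lambda)\le g(u)$.*

*Proof.* Tail integrals preserve log-concavity, so $L$ is log-concave. Since also $L'<0$, the function $\ln v$ is strictly concave.

The sign of $g'(u)$ is that of $v(F(u))-v(u)$. This difference is positive while $F(u)$ is below the maximizer of $v$, negative once $u$ is above it, and strictly decreasing in between. This gives $u^\circ$. The same argument applied to $g(u+\Lambda)-g(u)$ gives $w^*$. Finally, $g\ge g(w^*)$ on $[w^*,w^*+\Lambda]$, and $g<g(w^*)$ elsewhere. $\square$

Consider one step. Let $Z_1$ be the component of $\mathbf Z$ towards the optimum, and let $R=|\mathbf Z|^2/n$. By isotropy, the pairs $(Z_1,R)$ of all steps are independent and identically distributed. Almost surely, the step succeeds if and only if $Z_1>xR$. Its gain is
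$$\Delta=-\tfrac12\ln\Bigl(1-\frac{4x}{n}(Z_1-xR)_+\Bigr).$$
Differentiation gives
$$\frac{\partial\Delta}{\partial u}=\frac{e^{2\Delta}\chi}{n},\qquad\text{where }\chi=2x(Z_1-2xR)\,\mathbf 1\{Z_1>xR\}. \tag{2}$$

Call a phase that starts at $u$ *$\varepsilon$-good* if its gain, its share of successful steps, and its sum of the values $\chi/n$ lie within $\varepsilon$ of $g(u)$, $\bar Q(u)$, and $\ln F'(u)$, respectively.

Number the phases from $0$. Let $u_i$ be the initial state of phase $i$ and $Y_i$ its gain. Put
$$S_m=\sum_{i<m}Y_i,\qquad \Xi_m=\sum_{i<m}(1+Y_i)\,\mathbf 1\{\text{phase $i$ is not $\varepsilon$-good}\}.$$

**Lemma 2.** *Fix $\varepsilon>0$ and let $n$ be large. Whatever its initial state, a phase is $\varepsilon$-good with probability at least $1-e^{-\kappa n}$. For every adaptation and every $m$,*
$$\mathbb E[e^{\Xi_m}]\le\exp(me^{-\kappa n}). \tag{3}$$

*Proof.* Maximizing over $x$ gives
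$$\Delta\le\bar\Delta:=-\tfrac12\ln\bigl(1-Z_1^2/|\mathbf Z|^2\bigr).$$
In a successful step, $|\chi|\le2xZ_1\le2Z_1^2/R\le4n\bar\Delta$. The ratio $Z_1^2/|\mathbf Z|^2$ has a beta distribution. Writing $\mathrm B(\cdot,\cdot)$ for the beta function, we obtain
$$\mathbb E[e^{n\bar\Delta/2}]=\mathrm B\bigl(\tfrac12,\tfrac{n-2}4\bigr)\big/\mathrm B\bigl(\tfrac12,\tfrac{n-1}2\bigr)\longrightarrow\sqrt2 .$$
Thus $n\Delta$, the success indicator, and $|\chi|$ have exponential moments bounded uniformly in $x$ and large $n$.

Let $x_n\to x\in[0,\infty]$, and couple the vectors $\mathbf Z$ so that $Z_1$ is fixed and $R\to1$ almost surely. Then $n\Delta$, the indicator, and $\chi$ converge almost surely to
$$2x(Z_1-x)_+,\qquad \mathbf 1\{Z_1>x\},\qquad 2x(Z_1-2x)\mathbf 1\{Z_1>x\},$$
all read as $0$ if $x=\infty$. By uniform integrability and compactness of $[0,\infty]$, their means converge to $v(u)$, $Q(e^u)$, and $v'(u)$, uniformly in $u$. These three functions are bounded and Lipschitz.

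Subtracting the conditional means gives martingale differences $\xi$ with $\mathbb E[e^{\theta\xi}\mid\text{past}]\le e^{K\theta^2}$ for small $|\theta|$. Fix $\delta>0$. By the exponential maximal inequality, with probability $1-e^{-\Omega(n)}$ all their partial sums in the phase are at most $\delta n$ in absolute value. The state after $j$ steps then satisfies
$$u^{(j)}=u+\frac1n\sum_{i<j}v(u^{(i)})+O(\delta).$$
Gronwall's inequality gives $u^{(j)}=u(j/n)+O(\delta)$. The other two statistics are Riemann sums up to $O(\delta)$. Taking $\delta$ small proves the first claim.

Next, $\mathbb E[e^{nY_i/2}\mid\text{past}]\le K^k$, so $\mathbb E[e^{2Y_i}\mid\text{past}]\le K$ by Jensen's inequality. By Cauchy–Schwarz, the exponential of each summand of $\Xi_m$ has conditional mean at most $1+e^{-\kappa n}$. This gives (3). $\square$

**Definition 2.** For a threshold $p$, let $u_p=\bar Q^{-1}(p)$ and $w=F(u_p)-B$. The *window* is $[w,w+\Lambda]$. The *limit map* $M$ sends the window to itself by the branch $M_1=F+A$ below $u_p$ and by the branch $M_0=F-B$ above $u_p$. An orbit of $M$ may use either branch at $u_p$. The correspondence $p\mapsto w$ is a decreasing diffeomorphism from $(0,1/2)$ onto $\mathbb R$, and
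$$p^*=\bar Q\bigl(F^{-1}(w^*+B)\bigr)$$
is the threshold that belongs to $w^*$.

The branches do not depend on $p$. The orbits of $M$ are exactly the sequences that are generated by the two branches and stay in the window.

**Lemma 3.** *Consider the $p$-rule, and put $\eta=\min\{A,(B-\max g)/2\}$. For every $\varepsilon>0$ there is $\varepsilon_1\in(0,\varepsilon]$ with the following properties, where $\Xi_m$ refers to $\varepsilon_1$.*

1. *Let $V_i$ be the distance of $u_i$ from $[w-\varepsilon,w+\Lambda+\varepsilon]$. If phase $i$ is $\varepsilon_1$-good, then $V_{i+1}\le(V_i-\eta)_+$.*
2. *Call phase $i$ regular if it is $\varepsilon_1$-good and $V_i=0$. Among the first $m$ phases, the number and the total gain of the irregular ones are at most $K(1+\Xi_m)$.*
3. *Let $n,t\to\infty$. If $S_m/m\to\gamma>0$ in probability whenever $m=\Theta(t)$, then the runtime constant is $\beta\ln2/\gamma$.*

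*Proof.* Choose $\varepsilon_1\le\eta$ small. Since $\bar Q$ is strictly decreasing, a good phase is followed by an increase of $s$ only if $u_i$ is at most slightly above $u_p$. In that case $u_i+\eta\le u_{i+1}\le w+\Lambda+\varepsilon$. Similarly, a good phase followed by a decrease has $w-\varepsilon\le u_{i+1}\le u_i-\eta$. This proves the first claim.

A good irregular phase therefore lowers $\lceil V_i/\eta\rceil$ by at least one, and its gain is bounded. A regular phase leaves this quantity at zero. Any other phase raises it by at most $K(1+Y_i)$. As $V_0$ is bounded, the second claim follows.

For the third claim, $T\le km$ is equivalent to $S_m\ge t\ln2$, which gives convergence in probability. If $\varepsilon_1$ is small, every regular phase gains at least a positive constant. For $m\ge Kt$, the event $T>km$ thus forces $\Xi_m\ge\kappa m$. By (3), this has probability $e^{-\Omega(m)}$. Hence $T/(tn)$ is uniformly integrable. $\square$

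## 3 Multi-Phase Behavior and Expected Runtime

The two possible decisions after a phase lead to states that differ by $\Lambda$. Hence, for every adaptation, the quantities $U_i=u_0+S_i-iB$ satisfy
$$U_i\equiv u_i\pmod\Lambda,\qquad U_{i+1}=U_i+Y_i-B. \tag{4}$$
An adaptation thus chooses a representative of a point on a circle. By Lemma 1, the representative with the largest gain lies in the window of $p^*$. We show that this greedy choice is also best in the long run.

### The Optimal Threshold

Let $w\ge w^*$. Then $F(w+\Lambda)\le F(w)+\Lambda$, so the restriction of $M_0$ to $[w,w+\Lambda)$ extends to a strictly increasing lift $G_w$. For $w>w^*$ it has a jump. The map $G_*=G_{w^*}$ is a bi-Lipschitz homeomorphism, and $G_*\ge M_0$ on all of $\mathbb R$ by Lemma 1.

The continuous lift $H_w$ determined by
$$H_w(y)=\min\{M_0^{-1}(y),\,w+\Lambda\}\qquad\text{for }M_0(w)\le y\le M_0(w)+\Lambda$$
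is a left inverse of $G_w$. It is Lipschitz, depends continuously on $w$, and satisfies
$$H_w(M_0(u))=u\qquad\text{on the closed window.} \tag{5}$$
For $p\le p^*$, define
$$\nu=\frac{\operatorname{rot}H_w}{\Lambda},\qquad \gamma(p)=B-\nu\Lambda,\qquad C(p)=\frac{\beta\ln2}{\gamma(p)}.$$
By (1) and (5), $\gamma(p)$ is the mean of $g$ along every orbit of $M$. In particular, $0<\gamma(p)<B$ and $0<\nu<1$.

**Theorem 1.** *In the scenario of Section 1, let $n,t\to\infty$.*

1. *For $p\le p^*$, the $p$-rule has runtime constant $C(p)$.*
2. *For every $\zeta>0$, uniformly over all adaptations, $\mathbb P\{T\le(C(p^*)-\zeta)\,tn\}\to0$.*

*In particular, the expected runtime of the $p^*$-rule is optimal among all adaptations up to a factor $1+o(1)$.*

*Proof.* Let $H=H_w$ and $\delta>0$. Suppose that $l$ consecutive phases satisfy
$$H(U_{i+1})\le U_i+\delta. \tag{6}$$
By monotonicity, the $l$-th iterate of the lift $H-\delta$ maps the final value of $U$ to at most the initial value. By (1) and (4), these phases gain at most
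$$l\bigl(B-\operatorname{rot}(H-\delta)\bigr)+\Lambda .$$
The inequalities $H(U_{i+1})\ge U_i-\delta$ give the corresponding lower bound with $H+\delta$. Given $\zeta>0$, choose $\delta$ so that both rotation numbers are within $\zeta$ of $\operatorname{rot}H$.

Consider the $p$-rule, and take $\varepsilon$ small in Lemma 3. By (4), (5), and Lipschitz continuity, every regular phase has $|H(U_{i+1})-U_i|\le\delta$. The regular phases among the first $m$ form at most $K(1+\Xi_m)$ maximal runs. Therefore
$$|S_m-m\gamma(p)|\le\zeta m+K(1+\Xi_m).$$
By (3), $S_m/m\to\gamma(p)$ in probability, and Lemma 3 gives the first claim.

Now consider any adaptation, and take $H=H_{w^*}$. Let $\bar u_i\in[w^*,w^*+\Lambda)$ be congruent to $u_i$. By Lemma 1, an $\varepsilon$-good phase has
$$Y_i\le g(u_i)+\varepsilon\le g(\bar u_i)+\varepsilon .$$
Thus $U_{i+1}\le G_*(U_i)+\varepsilon$, which implies (6) for small $\varepsilon$. Splitting the run at the phases that are not good gives
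$$S_m\le m(\gamma(p^*)+\zeta)+K(1+\Xi_m).$$
Since $\zeta$ is arbitrary, (3) proves the second claim. $\square$

As $a,b\to1$ and $\beta\to0$, the optimal window shrinks to the maximizer of $v$. Then $p^*$ tends to the one-step value $Q(0.612\ldots)\approx0.27$.

### Smaller Thresholds

Let $w>w^*$, and write $[U]$ for the representative of $U$ in $[w,w+\Lambda)$. The right derivative of $G_w^m$ is
$$D_m(U)=\prod_{i<m}F'\bigl([G_w^i(U)]\bigr).$$
Single factors may exceed $1$. The following argument, of Denjoy–Koksma type [8], shows that the product is nevertheless small near irrational values of $\nu$.

**Lemma 4.** *If $w_0>w^*$ and $\nu(w_0)$ is irrational, then there are an open interval $W\ni w_0$ and a constant $\theta<1$ with $D_m(U)\le K\theta^m$ for all $w\in W$, all $U$, and all $m$.*

*Proof.* Keep $w$ in a compact neighborhood of $w_0$ within $(w^*,\infty)$, and write $G=G_w$. On the circle, $G$ is injective and omits an arc $I$ of length $g(w)-g(w+\Lambda)\ge\kappa$. The images of $I$ are therefore pairwise disjoint, so
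$$\sum_m\int_ID_m\le\Lambda. \tag{7}$$

Suppose that $|\nu-r/q|<1/q^2$ with $r$ and $q$ coprime. The function
$$h(U)=\limsup_m\,\bigl(G^m(U)+m\nu\Lambda\bigr)$$
is finite by (1). It is a lift with $h\circ G=h-\nu\Lambda$. The points $h(G^i(U))+j\Lambda$, for $0\le i<q$ and $j\in\mathbb Z$, arise from a lattice of spacing $\Lambda/q$ by moving each point less than one spacing. An open or closed interval of length $\ell$ thus contains $q\ell/\Lambda$ of them, up to an error of at most $3$.

For $y$ in the window, let $N_U(y)$ count the indices $i<q$ with $[G^i(U)]<y$. It lies between the counts for the open and the closed interval from $h(w)$ to $h(y)$. Hence $|N_U-N_{U'}|\le6$ for all $U,U'$. Since
$$\ln D_q(U)=q\ln F'(w+\Lambda)-\int_w^{w+\Lambda}N_U(y)\,(\ln F')'(y)\,dy,$$
we obtain $\sup D_q\le K\inf D_q$, with $K$ independent of $q$ and $w$.

Take $l$ continued-fraction convergents of $\nu(w_0)$ with distinct denominators. By continuity, they all satisfy $|\nu(w)-r/q|<1/q^2$ on an open interval $W\ni w_0$. By (7), for each $w\in W$ one of them has $\sup D_q\le K\Lambda/(\kappa l)$. For large $l$ this is at most $1/2$. Only finitely many denominators occur, so the chain rule completes the proof. $\square$

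**Theorem 2.** *On $(0,p^*]$, the function $C$ is continuous and non-increasing, and $C(p)\to\infty$ as $p\to0$. Outside a set of Hausdorff dimension zero, $C$ is locally constant and $\nu$ is rational.*

*Proof.* Continuity follows from that of $H_w$. By Lemma 1, $G_w$ is non-increasing in $w\ge w^*$. So $\nu$ is non-decreasing in $w$, and $C$ is non-increasing in $p$. Moreover, $\gamma(p)\le\sup_{u\ge w}g(u)\to0$ as $p\to0$.

Let $E$ be the set of $w>w^*$ with irrational $\nu$. The rational level sets of $\nu$ are countably many intervals or points. It therefore suffices to show that $E$ has dimension zero. Countably many intervals $W$ from Lemma 4 cover $E$, and we fix one of them.

The fractions with denominator at most $N$ cut $(0,1)$ into at most $N^2$ open intervals, each of length at most $1/N$. Let $I\subset W$ be the preimage under $\nu$ of one of these. For $w\in I$ and $1\le j\le N$, we have $H_w^j(w)\not\equiv w\pmod\Lambda$, since otherwise $j\nu$ would be an integer.

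Wherever $H_w(y)\not\equiv w$, the map $H_w$ is locally an inverse branch that does not depend on $w$. Hence $y(w)=H_w^N(w)$ is differentiable on $I$, with
$$y'(w)=1/D_N(y(w))\ge\theta^{-N}/K .$$
On the other hand, (1) gives $|y(w)-w-N\nu\Lambda|\le\Lambda$. So $y(w)-w$ varies by at most $3\Lambda$ on $I$, and $|I|=O(\theta^N)$.

For every $N$, the set $E\cap W$ is thus covered by $N^2$ intervals of length $O(\theta^N)$. Its dimension is zero. $\square$

### Larger Thresholds

For $p>p^*$, the limit map is no longer injective. Here we need a condition on the parameters.

**Definition 3.** The parameters are *moderate* if $F(w^*+\Lambda)\le\ln1.19$. Let $w^\dagger$ be the infimum of all $w\le w^*$ for which some orbit of $G_*$ avoids $(w,w^*)+\Lambda\mathbb Z$. Let $p^\dagger\in[p^*,1/2)$ be the corresponding threshold.

Since $w^*<\ln0.62$, all parameters with $ab\,e^{0.21\beta}\le1.9$ are moderate. For $p^*\le p<p^\dagger$, an orbit of $G_*$ survives as an orbit of $M$, so some orbit still has the optimal mean gain. If $\nu(w^*)$ is irrational, then $p^\dagger=p^*$ by Denjoy's theorem.

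**Lemma 5.** *For moderate parameters, both branches are increasing and strictly concave in the coordinate $z=-e^{-u}$, on the range $u\le w^*+\Lambda$.*

*Proof.* In this coordinate the flow is $z'=2L(-1/z)$. Its time-$\beta$ map has derivative
$$\exp\Bigl(-2\int_0^\beta x(\tau)^2\,Q(x(\tau))\,d\tau\Bigr),$$
where $x(\tau)=e^{u(\tau)}\le1.19$. The function $x^2Q(x)$ increases as long as $x\varphi(x)/Q(x)<2$. This ratio is increasing, and $1.19\,\varphi(1.19)<0.2339<0.2340<2Q(1.19)$. So the derivative decreases strictly in $z$. Adding a constant to $u$ multiplies $z$ by a positive constant, which preserves concavity. $\square$

For $w^*-\Lambda<w<w^*$, put $J=[w,w^*]$. Let $G^+$ be the lift that equals $\max\{G_*(w),M_0\}$ on $J$ and equals $G_*$ outside $J+\Lambda\mathbb Z$. By Lemma 1 it is continuous, and $G^+<G_*$ in the interior of $J$. It is constant on an interval $[w,w_1]\subset J$ and equals $M_0$ on $[w_1,w+\Lambda]$. On the whole window, $G^+\ge M_0$.

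**Lemma 6.** *For moderate parameters and $w^*-\Lambda<w<w^\dagger$, we have $\operatorname{rot}G^+<\operatorname{rot}G_*$.*

*Proof.* We work modulo $\Lambda$. Every orbit of $G_*$ meets the interior of $J$. So does every orbit of $G^+$, since the two maps agree elsewhere. Suppose that their rotation numbers are equal.

First let $\nu(w^*)$ be irrational. Conjugate $G_*$ to a rotation. Then $G^+$ becomes this rotation minus a continuous non-negative function, which is positive exactly on the image of the interior of $J$. This function has integral zero under any invariant probability measure of $G^+$. The support of such a measure therefore contains an orbit that avoids the interior of $J$, a contradiction.

Now let $\nu(w^*)=r/q$ in lowest terms. The map $G^+$ sends the complement of the arc $(w,w_1)$ onto the whole circle. Taking preimages and using compactness, we find an orbit in this complement. Its limit is a periodic orbit $O$ in the complement. Since $O$ meets the interior of $J$, the map $\Gamma=G_*^q+r\Lambda$ satisfies $\Gamma(y)>y$ on $O$.

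Consider the representatives $y_0<\dots<y_{q-1}$ of either of the following:

- the orbit $O$, in $(w,w+\Lambda]$;
- a periodic orbit of $G_*$, in $[w^*,w^*+\Lambda)$ or in $(w^*,w^*+\Lambda]$.

Put $y_{j+q}=y_j+\Lambda$. The respective lift permutes these points and preserves their order, so $M_0(y_j)=y_{j-r}$ for $0\le j<q$. Thus the representatives form a cycle that uses $M_1$ for $j<r$ and $M_0$ otherwise. In every case, $y_0$ is a fixed point of one and the same composition $\Psi$ of $q$ branches, and $y_0$ determines the cycle.

By Lemma 5, $\Psi$ is strictly concave in $z$ on the half-line where all intermediate points are at most $w^*+\Lambda$. So there are at most two such cycles. One comes from $O$ and has a point below $w^*$. Consequently $G_*$ has exactly one periodic orbit. This orbit avoids $w^*$, for otherwise the two half-open windows would give two further cycles.

The map $G_*$ commutes with $\Gamma$ and cyclically permutes the $q$ arcs between its periodic points. Hence $\Gamma-\mathrm{id}$ has the same sign on all of them, and $O$ shows that $\Gamma\ge\mathrm{id}$. But $\Gamma=\Psi$ near the lowest periodic point in $(w^*,w^*+\Lambda)$. A strictly concave map cannot lie on or above the identity on both sides of a fixed point. $\square$

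**Lemma 7.** *For moderate parameters and $p>p^\dagger$, there is $\lambda>1$ such that every orbit $(u_i)$ of $M$ satisfies*
$$\prod_{i<m}F'(u_i)\ge\kappa\lambda^m\qquad\text{and}\qquad\limsup_m\frac1m\sum_{i<m}g(u_i)\le\gamma(p^*)-\kappa .$$

*Proof.* If $w\le w^*-\Lambda$, then $F'>1$ and $g\le g(w^*)$ on the window. Moreover, $\gamma(p^*)>g(w^*)$, because $g>g(w^*)$ in the interior of the optimal window and $G_*$ has no fixed point on the circle. Both claims follow.

Let $w>w^*-\Lambda$. The second claim follows from $M_0\le G^+$ on the window and Lemma 6, since $\gamma(p^*)=B+\operatorname{rot}G_*$.

By Lemma 6, some proper convex combination $\tilde G$ of $G_*$ and $G^+$ has irrational $\operatorname{rot}\tilde G/\Lambda$. It is a bi-Lipschitz homeomorphism with
$$\tilde G\ge M_0\ \text{ on }[w,w+\Lambda],\qquad \tilde G\le M_0\ \text{ on }[w^*,w^*+\Lambda]. \tag{8}$$
Every orbit of $\tilde G$ meets the interior of $J$. By compactness, finitely many arcs $\tilde G^{-l}(J)$, $0\le l<N$, cover the circle. For each $j$, one of the arcs $\tilde G^{j-l}(J)$ therefore has length at least $\Lambda/N$. As $\tilde G^{-1}$ is Lipschitz,
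$$|\tilde G^j(J)|\ge\kappa\qquad\text{for all }j\ge0. \tag{9}$$

Take an orbit $u_{i+1}=M_{e_i}(u_i)$, and define a companion sequence by
$$y_0=w^*+\Lambda,\qquad y_{i+1}=\min\{M_{e_i}(y_i),\,w^*+\Lambda\}.$$
We claim that $y_i\ge w^*$, and that $[u_i,y_i]$ contains some $\tilde G^j(J)$ with $j\ge0$, up to a shift by a multiple of $\Lambda$. Whenever $y_i=w^*+\Lambda$, this holds with $j=0$.

If instead $y_{i+1}=M_{e_i}(y_i)$, then (8) and the induction hypothesis show that $[u_{i+1},y_{i+1}]$ contains a shifted copy of $\tilde G^{j+1}(J)$. Were $y_{i+1}<w^*$, this copy would lie in $J$, and $\tilde G$ would have a periodic point. The claim follows, and (9) gives $y_i-u_i\ge\kappa$.

Let $d_i$ be the distance between $u_i$ and $y_i$ in the coordinate $z$. It is bounded above and away from zero. By Lemma 5 and compactness, the slope of the branch at $u_i$, in this coordinate, exceeds the slope of its chord to $y_i$ by a factor of at least some $\lambda>1$. This slope is therefore at least $\lambda d_{i+1}/d_i$. The product telescopes, and returning to the coordinate $u$ costs a bounded factor. $\square$

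Thus $M$ has no stable cycle, and any two initial states eventually lead to different decisions.

We use two known facts about an interval map $M$ with finitely many monotone $C^2$ branches, a derivative bounded away from zero, and a uniformly expanding iterate.

- **(a)** Invariant probability densities exist, and each has bounded variation [15].
- **(b)** Every ergodic invariant probability measure $\rho$ has entropy at most $\int\ln|M'|\,d\rho$ [9]. Equality implies that $\rho$ is absolutely continuous [17, 6].

In our case the invariant density is unique, by an argument of Li and Yorke [18]. A density of bounded variation is positive on some interval. By invariance, it is positive almost everywhere on the images of this interval. By Lemma 7, these images grow until one has $u_p$ in its interior. So no two invariant densities are mutually singular. But if there were two different ones, the normalized positive and negative parts of their difference would be such a pair.

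Let $\mu$ be the measure with this density. For $p>p^\dagger$, put
$$\gamma(p)=\int g\,d\mu,\qquad C(p)=\frac{\beta\ln2}{\gamma(p)}.$$
Call $p$ *exceptional* if some orbit of $M$ leads from $u_p$ back to $u_p$. By Lemma 7, $u_p$ is then a repelling, hence isolated, fixed point of a composition of branches. The branches do not depend on $p$, so only countably many thresholds are exceptional.

It remains to show that the randomness of the algorithm selects $\mu$ among all invariant measures.

**Lemma 8.** *Let the parameters be moderate, and let $p>p^\dagger$ not be exceptional. If $n\to\infty$, $m/\ln n\to\infty$, and $m\le n$, then under the $p$-rule*
$$\frac1m\sum_{i=1}^mg(u_i)\to\gamma(p)$$
*in probability, uniformly for $u_0$ in a bounded set.*

*Proof.* Otherwise there are $\zeta>0$ and a subsequence along which the average exceeds $\gamma(p)+\zeta$ with probability at least $2\zeta$. (A deviation downwards is treated identically.) Let $\mathcal A$ be the intersection of this event with the following two:

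- phases $0,\dots,m$ are $\varepsilon_n$-good;
- $Z_1\le n^{1/4}$ in all their steps.

If $\varepsilon_n\to0$ slowly enough, then $\mathbb P(\mathcal A)\ge\zeta$ for large $n$. By Lemma 3, on $\mathcal A$ all states, including those within phases, lie in a fixed compact interval $\mathcal K$. After a bounded number of phases, $u_i$ is within $o(1)$ of the window. We show that the decisions have large entropy, even conditionally on $\mathcal A$.

*Phase $0$ smooths the state.* Fix the components of $\mathbf Z$ other than $Z_1$. In a successful step from $u\in\mathcal K$ with $Z_1\le n^{1/4}$,
$$\frac{\partial\Delta}{\partial Z_1}=e^{2\Delta}\,\frac{2x}n\Bigl(1-\frac{2xZ_1}n\Bigr)\ge\frac\kappa n .$$
Restricted to such steps, the new state has density at most $Kn$.

Let $\mathcal B\supset\mathcal A$ be the event that phase $0$ stays in $\mathcal K$, has $Z_1\le n^{1/4}$ throughout, and contains a success. Sum over the position of the last success and over the two decisions. This shows that the law of $u_1$, restricted to $\mathcal B$, has density at most $Kn^2$.

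*Every sequence of decisions is unlikely.* Fix the pairs $(Z_1,R)$ of phases $1,\dots,m$, all with $Z_1\le n^{1/4}$. They are independent of phase $0$. Also fix a word $e\in\{0,1\}^m$ of decisions after these phases, where $1$ denotes an increase of $s$.

By (2), each step acts on $\mathcal K$ as an increasing Lipschitz map, and the logarithm of its derivative is $\chi/n+O(n^{-3/2})$. The values $u_1$ whose trajectory stays in $\mathcal K$ form an interval. On it, $u_{m+1}$ is an increasing function of $u_1$, so its derivative $D$ has integral at most $|\mathcal K|$. Averaging over the fixed pairs gives
$$\mathbb E\bigl[D\cdot\mathbf 1\{\mathcal A,\ (e_1,\dots,e_m)=e\}\bigr]\le Kn^2 .$$
On $\mathcal A$, the definition of a good phase gives $\ln D=\sum_{i=1}^m\ln F'(u_i)+o(m)$.

From now on, condition on $\mathcal A$. Then $\mathbb P(e)\,\mathbb E[D\mid e]\le Kn^2$ for every word $e$. By Jensen's inequality, the Shannon entropy $\mathsf H$ satisfies
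$$\mathsf H(e_1,\dots,e_m)\ge\mathbb E[\ln D]-O(\ln n)=\sum_{i=1}^m\mathbb E[\ln F'(u_i)]-o(m). \tag{10}$$

*Passing to the limit.* Let $I$ be an independent uniform index in $\{1,\dots,m\}$. Along a further subsequence, the finite-dimensional distributions of $(u_{I+i},e_{I+i})_{i\ge0}$ converge to those of a stationary process. This process is almost surely an orbit of $M$. It visits $u_p$ at most once, and hence by stationarity almost surely never. Its marginal $\rho$ is therefore $M$-invariant, and $\int g\,d\rho\ge\gamma(p)+\zeta$.

For fixed $l$, cut the word into blocks of length $l$ in each of the $l$ possible ways. Subadditivity and concavity of entropy give
$$\mathsf H(e_1,\dots,e_m)\le\frac ml\,\mathsf H(e_I,\dots,e_{I+l-1})+O(l).$$
Combine this with (10), let $n\to\infty$, and then let $l\to\infty$. The entropy of $\rho$ is thus at least $\int\ln F'\,d\rho$.

Both quantities are averages over the ergodic components of $\rho$. By (b), almost every component is absolutely continuous, and so equals $\mu$. Hence $\rho=\mu$, which contradicts $\int g\,d\rho\ge\gamma(p)+\zeta$. $\square$

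**Theorem 3.** *Let the parameters be moderate and $p>p^\dagger$. Then $M$ is uniformly expanding and has a unique absolutely continuous invariant probability measure $\mu$. If $p$ is not one of the countably many exceptional thresholds, $n\to\infty$, and $t/\ln n\to\infty$, then the $p$-rule has runtime constant*
$$C(p)=\frac{\beta\ln2}{\int g\,d\mu}>C(p^*).$$

*Proof.* The statements about $M$ have been proved. The strict inequality follows from Lemma 7 and the ergodic theorem.

Let $m=\Theta(t)$. Choose $m'\le n$ with $\ln n=o(m')$ and $m'=o(m)$, and cut the run into segments of $m'$ phases. Fix $\varepsilon>0$. By Lemma 3 and (3), the expected number of segments that start farther than $\varepsilon$ from the window is at most $K(1+me^{-\kappa n})=o(m/m')$. Lemma 8 applies conditionally to all other segments. Since $g$ is bounded, $\frac1m\sum_{i<m}g(u_i)\to\gamma(p)$ in mean.

Finally, $|S_m-\sum_{i<m}g(u_i)|\le\varepsilon m+K\Xi_m$. Hence $S_m/m\to\gamma(p)$ in probability, and Lemma 3 completes the proof. $\square$

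### The Classical Parameters

**Theorem 4.** *The parameters $a=b=2$ and $\beta=1$ are moderate, and $0.30<p^*\le p^\dagger<0.36$.*

*Proof.* The flow needs time $\int_x^{x'}d\xi/\omega(\xi)$ to pass from $x$ to $x'$, where $\omega(\xi)=2\xi^2L(\xi)$. As $\omega$ is log-concave, $1/\omega$ is convex. The midpoint rule therefore underestimates this time, and the trapezoidal rule overestimates it.

So the time-one flow from $x$ ends below $x'$ if $x'-x>\omega(\frac{x+x'}2)$. It ends above $x'$ if $x'-x$ is less than the harmonic mean of $\omega(x)$ and $\omega(x')$. The following values can be checked with a table of the normal distribution.

| $x$ | $x'$ | $x'-x$ | comparison value | the flow ends |
|---|---|---|---|---|
| 0.25 | 0.291 | 0.041 | midpoint value $<0.0408$ | below $x'$ |
| 1 | 1.164 | 0.164 | harmonic mean $>0.1650$ | above $x'$ |
| 0.256 | 0.2975 | 0.0415 | harmonic mean $>0.0416$ | above $x'$ |
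| 1.024 | 1.19 | 0.166 | midpoint value $<0.1659$ | below $x'$ |
| 0.582 | 0.71 | 0.128 | harmonic mean $>0.1285$ | above $x'$ |
| 0.355 | 0.424 | 0.069 | harmonic mean $>0.0698$ | above $x'$ |

Here $e^\Lambda=4$. By Lemma 1, the first two rows give $w^*>\ln0.25$, and the next two give $w^*<\ln0.256$. The fourth row then shows that the parameters are moderate. The flow from $u_{p^*}$ ends at $x=2e^{w^*}<0.512$, so $p^*>Q(0.512)>0.30$.

Put $\Gamma=G_*^3+\Lambda$. Since $g<0.21$, we have $\Gamma\le\mathrm{id}+0.63-\ln2$, so all orbits of $\Gamma$ decrease to $-\infty$. As $G_*\ge M_0$, rows two, five, and six give $G_*^3(0)>\ln0.212$. Hence
$$\Gamma(w^*)>\Gamma(-\Lambda)=G_*^3(0)>\ln0.212 .$$
When an orbit of $\Gamma$ first drops below $w^*$, it therefore lands in $(\ln0.212,w^*)$. Every orbit of $G_*$ thus meets this arc, and $w^\dagger\ge\ln0.212$.

The flow from $u_{p^\dagger}$ consequently ends at $x\ge0.424$. It satisfies
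$$x(\tau)\ge0.424\,e^{-0.21(1-\tau)}\ge0.334+0.09\,\tau .$$
Since $Q$ is decreasing and convex on the positive axis, $p^\dagger\le\frac12\bigl(Q(0.334)+Q(0.424)\bigr)<0.36$. $\square$

## 4 Conclusion

On spherical functions in high dimension, with phases and factors as in Section 1, comparing the success count with the right threshold is asymptotically as good as knowing the optimum. That threshold makes the gains at the two ends of the window equal. It is also the largest threshold for which the limit map is injective on the circle. Below it, almost every threshold can be changed slightly without changing the runtime constant. For moderate parameters, chaos sets in once the last orbit of the optimal rule has been lost.

Three cases remain open: the interval $(p^*,p^\dagger]$, the exceptional thresholds, and thresholds above $p^*$ for parameters that are not moderate. For the classical parameters, Theorem 1 covers the $1/8$-rule and the $1/5$-rule, and the limit map is chaotic for every $p\in[0.36,1/2)$. The bounds of Theorem 4 are too coarse to place the $1/3$-rule.
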